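# A short proof of the welfare theorems for dynamic risked equilibrium

Claude

*Autonomous unpublished manuscript*

Ferris and Philpott established two welfare theorems for price-taking agents who produce, store and trade a commodity in a finite scenario tree. The agents have nested coherent risk measures whose polyhedral risk sets intersect at every node, and they trade a complete set of Arrow-Debreu securities. We give a short proof of these theorems, in both their complementarity and their optimization forms. A change of variables reduces the passage between market and planner to an accounting identity and Farkas' lemma. The proof also shows that, in this setting, every equilibrium minimizes social risk as evaluated at the root, without convexity of costs, a constraint qualification or strict monotonicity. The converse is proved for differentiable convex problems under a constraint qualification, when the social risk measure is strictly monotone.

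*Key words:* coherent risk measure, acceptance cone, risk trading, partial equilibrium, welfare theorem

## 1. Introduction

The owner of a reservoir or a battery must decide how much to store before future supplies and prices are known. Owners with different attitudes to risk can value the same stored unit differently, so their decisions need not add up to an efficient plan. A market for risk can remove this disagreement. Welfare theorems make this precise by identifying competitive outcomes with the solutions of a risk-averse planning problem.

For the coherent risk measures of Artzner et al. (1999), equilibrium with one period of uncertainty was studied by Heath and Ku (2004), Cherny (2006) and Ralph and Smeers (2015). The appropriate planner uses the intersection of the agents' risk sets. Gérard et al. (2018) prove a two-stage first welfare theorem with production. Their proof uses each agent's Karush-Kuhn-Tucker (KKT) conditions and needs no strict monotonicity. Capacity investment models, including a multistage extension, are treated by de Maere d'Aertrycke et al. (2017). Dynamic risk sharing and asset pricing without production are studied by Jobert and Rogers (2008), Cheridito et al. (2016) and Tam et al. (2026).

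Philpott et al. (2016) proved a multistage second welfare theorem for hydro-thermal electricity systems. Ferris and Philpott (2022), henceforth FP, simplified that proof, extended it to general storage networks and added a first welfare theorem. Theirs is the simplest proof of the full result that we know of. It derives KKT systems for the planner and for every agent, converts between two kinds of multipliers on the tree, and constructs security trades from a backward sequence of linear programs.

We work instead with the *residual* of a plan: the cost incurred at a node plus the change in the provision for future costs. The objective of each problem is the residual at the root, and its risk constraints say that the other residuals lie in given cones. The planner's cone is the sum of the agents' cones, and complete markets let an agent attain any residuals away from the root. Feasible plans can therefore be merged and split directly, without reference to optimality conditions.

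The ingredients have precedents. One-step acceptance sets are a standard description of time-consistent risk measures (Cheridito et al. 2006). Adding acceptance sets is the geometric form of risk sharing by inf-convolution (Barrieu and El Karoui 2005; see Liebrich and Svindland 2019 for polyhedral sets). Our Lemma 1 is a classical fact about polyhedral cones (Rockafellar 1970), and is a conic form of the duality in Lemma 4 of FP. The rescaling of the planner's multipliers is taken from FP, and the cancellation of security payments under state prices goes back to Arrow (1964).

Within the model of FP, this paper contributes the following.

1. An explicit way to split every feasible social plan into feasible agent plans, at arbitrary nonnegative prices and with no increase in total objective value.
2. A self-contained derivation from this of all four main results of FP. Our Theorems 1, 2, 3 and 4 give, in that order, Theorems 3 and 4 and Corollaries 1 and 2 of their manuscript.
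3. The removal of convexity, the constraint qualification and strict monotonicity from the hypotheses of the first welfare theorem.

Section 2 describes the physical model and Section 3 the planner's problem. Section 4 introduces securities and states the theorems, and Section 5 compares the two proofs. Appendix A proves the two lemmas and Appendix B the theorems.

## 2. Models

The model is that of FP. Uncertainty is described by a finite tree with nodes $\mathcal N$, root $0$ and leaves $\mathcal L$. Node $n$ has parent $n_-$ and set of children $n_+$. We write $[y]_{n_+}$ for the vector $(y(m))_{m\in n_+}$, and put

$$\langle p,y\rangle_n=\sum_{m\in n_+}p(m)y(m).$$

This sum is zero when $n$ is a leaf.

At node $n$, each agent $a$ in a finite set $\mathcal A$ chooses actions $u_a(n)\in\mathcal U_a$ and storage levels $x_a(n)\in\mathcal X_a$. The initial storage $x_a(0_-)$ is given. Actions cost $C_{an}(u_a(n))$ and yield net production $g_{an}(u_a(n))$. Storage left at a leaf is worth $V_{an}(x_a(n))$. These functions take finite values and, as in FP, are taken to be differentiable wherever gradients appear.

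Given inflows $\omega_a(n)$ and network matrices $T_{ab}$, define

$$C(n)=\sum_a C_{an}(u_a(n)),\qquad G(n)=\sum_a g_{an}(u_a(n)),$$

$$s_a(n)=x_a(n_-)+\sum_b T_{ab}u_b(n)+\omega_a(n)-x_a(n).$$

The physical constraints are

$$G(n)\ge0,\qquad s_a(n)\ge0,\qquad a\in\mathcal A,\ n\in\mathcal N.\tag{1}$$

Let $\pi(n)$ be the commodity price and $\alpha_a(n)$ the row vector of resource prices at the locations of agent $a$. The agent's net operating cost is

$$
\begin{aligned}
c_a(n)={}&C_{an}(u_a(n))-\pi(n)g_{an}(u_a(n))\\
&+\alpha_a(n)\big(x_a(n)-x_a(n_-)-\omega_a(n)\big)-\sum_b\alpha_b(n)T_{ba}u_a(n).
\end{aligned}\tag{2}
$$

Summing over $a$, and exchanging $a$ and $b$ in the double sum, gives

$$\sum_a c_a(n)=C(n)-e(n),\qquad\text{where}\quad e(n)=\pi(n)G(n)+\sum_a\alpha_a(n)s_a(n).\tag{3}$$

Thus $e(n)$ is the value of excess supply. It is nonnegative when prices are nonnegative and (1) holds. It vanishes when the physical markets clear, that is, when

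$$0\le\pi(n)\perp G(n)\ge0,\qquad 0\le\alpha_a(n)\perp s_a(n)\ge0,\qquad a\in\mathcal A,\ n\in\mathcal N.\tag{4}$$

## 3. Dynamic risk measures

A *risk set* $\mathcal D$ is a nonempty polytope of probability vectors on a finite set. It defines the coherent risk measure $\rho(y)=\max_{\nu\in\mathcal D}\nu^\top y$ and the *acceptance cone*

$$\mathcal D^\circ=\{y:\nu^\top y\le0\text{ for all }\nu\in\mathcal D\}.$$

This cone is closed under addition, contains every nonpositive vector, and can only grow when $\mathcal D$ shrinks.

**Lemma 1.** *Let $\mathcal D_a$, $a\in\mathcal A$, be risk sets with nonempty intersection $\mathcal D_s$. Every $y\in\mathcal D_s^\circ$ can be written as $y=\sum_a y_a$ with $y_a\in\mathcal D_a^\circ$.*

A nested risk measure (Ruszczyński 2010) is specified by a risk set $\mathcal D(n)$ on $n_+$ for each $n\notin\mathcal L$. Denote its extreme points by $p^k$, $k\in\mathcal K(n)$.

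A *system plan* is a triple $(u,x,\theta)$ with $u_a(n)\in\mathcal U_a$, $x_a(n)\in\mathcal X_a$ and $\theta(n)\in\mathbb R$, such that $\theta(n)=-\sum_aV_{an}(x_a(n))$ at each leaf. The number $\theta(n)$ is a provision for costs after node $n$. The planner minimizes $C(0)+\theta(0)$ subject to (1) and

$$\theta(n)\ge\langle p^k,C+\theta\rangle_n,\qquad k\in\mathcal K(n),\ n\notin\mathcal L.$$

With the convention $\theta(0_-)=0$, define the *residual*

$$Y(n)=C(n)+\theta(n)-\theta(n_-).\tag{5}$$

Each $p^k$ sums to one, so the risk constraints read $\langle p^k,Y\rangle_n\le0$. The planner's problem is therefore

$$\mathrm{SO}(\mathcal D):\quad\min\ Y(0)\quad\text{over system plans satisfying (1) and }[Y]_{n_+}\in\mathcal D(n)^\circ,\ n\notin\mathcal L.$$

### 3.1. Optimality conditions

The complementarity problem $\mathrm{SE}(\mathcal D)$ of FP asks for a system plan and $(\gamma,\pi,\alpha)$ satisfying (4) and two further groups of conditions. The first concerns risk. For $n\notin\mathcal L$ and $k\in\mathcal K(n)$,

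$$\sum_j\gamma^j(n)=1,\qquad 0\le\gamma^k(n)\perp-\langle p^k,Y\rangle_n\ge0,\qquad[\mu]_{n_+}=\sum_j\gamma^j(n)p^j,\tag{6}$$

where the last equation defines $\mu$. The second concerns operations. For each agent $a$,

$$
\begin{aligned}
0&\in\nabla_{u_a(n)}c_a(n)+N_{\mathcal U_a}(u_a(n)),&&n\in\mathcal N,\\
0&\in\alpha_a(n)-\sum_{m\in n_+}\mu(m)\alpha_a(m)+N_{\mathcal X_a}(x_a(n)),&&n\notin\mathcal L,\\
0&\in\alpha_a(n)-\nabla V_{an}(x_a(n))+N_{\mathcal X_a}(x_a(n)),&&n\in\mathcal L.
\end{aligned}\tag{7}
$$

Here $N_{\mathcal X}(x)=\{d:d^\top(x'-x)\le0\text{ for all }x'\in\mathcal X\}$ is the normal cone.

We say that $\mu$ *supports $Y$ on $\mathcal D$* if

$$[\mu]_{n_+}\in\mathcal D(n),\qquad[Y]_{n_+}\in\mathcal D(n)^\circ,\qquad\langle\mu,Y\rangle_n=0,\qquad n\notin\mathcal L.\tag{8}$$

For given $\mu$ and $Y$, condition (8) holds exactly when some $\gamma$ satisfies (6). Indeed, the points of $\mathcal D(n)$ are the convex combinations of the $p^k$, and a sum of nonpositive terms $\gamma^k(n)\langle p^k,Y\rangle_n$ is zero exactly when every term is zero.

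The next two assumptions are used only in Theorem 4.

**Assumption 1.** *For each $n\notin\mathcal L$, all vectors in $\mathcal D(n)$ have strictly positive entries.*

This holds if the one-step risk measures are strictly monotone, because then $-\min_{\nu\in\mathcal D(n)}\nu(m)=\rho(-\mathbf 1_{\{m\}})<\rho(0)=0$.

**Assumption 2.** *The sets $\mathcal U_a,\mathcal X_a$ and functions $C_{an}$ are convex, the functions $g_{an},V_{an}$ are concave, and a constraint qualification guarantees the KKT conditions at solutions of $\mathrm{SO}(\mathcal D)$.*

Explicitly, substitute for the leaf values of $\theta$ and form the Lagrangian

$$\Lambda=Y(0)+\sum_{n\notin\mathcal L}\sum_k\lambda^k(n)\langle p^k,Y\rangle_n-\sum_n\Big(\tilde\pi(n)G(n)+\sum_a\tilde\alpha_a(n)s_a(n)\Big).\tag{9}$$

The KKT conditions require multipliers $(\lambda,\tilde\pi,\tilde\alpha)$ that are nonnegative and complementary to their constraints. They also require that $\partial\Lambda/\partial\theta(n)=0$ for $n\notin\mathcal L$, and that $-\nabla_{u_a(n)}\Lambda$ and $-\nabla_{x_a(n)}\Lambda$ lie in the respective normal cones.

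## 4. Risk trading

Each agent now has its own risk sets $\mathcal D_a(n)$.

**Assumption 3.** *The social risk set $\mathcal D_s(n)=\bigcap_a\mathcal D_a(n)$ is nonempty for each $n\notin\mathcal L$.*

The market for risk is complete. For every $m\ne0$, a security paying one unit at $m$ is traded at node $m_-$ at price $\mu(m)$. Agent $a$ buys an unrestricted quantity $W_a(m)\in\mathbb R$ of it.

An *agent plan* is a tuple $(u_a,x_a,W_a,\theta_a)$ with $u_a(n)\in\mathcal U_a$, $x_a(n)\in\mathcal X_a$ and $\theta_a(n)\in\mathbb R$, such that $\theta_a(n)=-V_{an}(x_a(n))$ at each leaf. Its outlay at $n$ is $Z_a(n)=c_a(n)+\langle\mu,W_a\rangle_n$. Taking prices $(\pi,\alpha,\mu)$ as given, the agent minimizes $Z_a(0)+\theta_a(0)$ subject to

$$\theta_a(n)\ge\langle p,Z_a-W_a+\theta_a\rangle_n$$

for every $n\notin\mathcal L$ and every extreme point $p$ of $\mathcal D_a(n)$.

With the conventions $W_a(0)=\theta_a(0_-)=0$, the agent's residual is

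$$Y_a(n)=c_a(n)+\langle\mu,W_a\rangle_n-W_a(n)+\theta_a(n)-\theta_a(n_-),\tag{10}$$

and its problem becomes

$$\mathrm{AO}_a:\quad\min\ Y_a(0)\quad\text{over agent plans satisfying }[Y_a]_{n_+}\in\mathcal D_a(n)^\circ,\ n\notin\mathcal L.$$

The complementarity form $\mathrm{AE}_a$ in FP consists of (7) for agent $a$ and (6) for $\mathcal D_a$, $Y_a$ and some $\gamma_a$, with $\mu$ now the given price. Equivalently, the agent plan satisfies (7) and $\mu$ supports $Y_a$ on $\mathcal D_a$.

Write $W=\sum_aW_a$. The security markets clear if

$$0\le\mu(n)\perp-W(n)\ge0,\qquad n\ne0.\tag{11}$$

**Definition 1.** Prices and agent plans satisfying (4) and (11) form a *risk-trading equilibrium* (RTE) if each plan solves $\mathrm{AO}_a$. They solve the *risk-trading variational inequality* (RTVI) if each plan solves $\mathrm{AE}_a$.

Any agent plans define a system plan with $\theta=\sum_a\theta_a$. Summing (10) and using (3) gives the accounting identity

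$$\sum_aY_a(n)=Y(n)-e(n)-W(n)+\langle\mu,W\rangle_n,\qquad n\in\mathcal N.\tag{12}$$

It allows feasible plans to be merged and split.

**Lemma 2.** *Suppose Assumption 3 holds, and fix any nonnegative prices $(\pi,\alpha,\mu)$.*

*(i) If feasible plans for the problems $\mathrm{AO}_a$ satisfy (4) and (11), then $(u,x,\sum_a\theta_a)$ is feasible for $\mathrm{SO}(\mathcal D_s)$, and $Y=W+\sum_aY_a$. In particular, $Y(0)=\sum_aY_a(0)$.*

*(ii) If $(u,x,\theta)$ is feasible for $\mathrm{SO}(\mathcal D_s)$, then each $(u_a,x_a)$ extends to a feasible plan for $\mathrm{AO}_a$ in such a way that*

$$\sum_a\theta_a=\theta,\qquad\sum_aY_a(n)=Y(n)\quad(n\ne0),\qquad\sum_aY_a(0)\le Y(0).$$

*If (4) also holds, these plans have $W=0$.*

We first state the complementarity forms of the welfare theorems.

**Theorem 1.** *Suppose Assumption 3 holds. Given a solution of RTVI, put $\theta=\sum_a\theta_a$. Then:*

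*(i) $[\mu]_{n_+}$ belongs to every $\mathcal D_a(n)$, and so to $\mathcal D_s(n)$, for $n\notin\mathcal L$;*

*(ii) $\theta(n)=\langle\mu,C+\theta\rangle_n$ for $n\notin\mathcal L$;*

*(iii) for some $\hat\gamma$, the tuple $(u,x,\theta,\hat\gamma,\pi,\alpha)$ solves $\mathrm{SE}(\mathcal D_0)$, where $\mathcal D_0(n)=\{[\mu]_{n_+}\}$;*

*(iv) for some $\gamma$, the tuple $(u,x,\theta,\gamma,\pi,\alpha)$ solves $\mathrm{SE}(\mathcal D_s)$, and the probabilities that $\gamma$ defines in (6) are the security prices $\mu$.*

**Theorem 2.** *Suppose Assumption 3 holds. Let $(u,x,\theta,\gamma,\pi,\alpha)$ solve $\mathrm{SE}(\mathcal D_s)$, and define $\mu$ by (6). Then there are $W_a$ and $\theta_a$ such that the prices $(\pi,\alpha,\mu)$ and plans $(u_a,x_a,W_a,\theta_a)$ solve RTVI.*

The optimization forms are as follows.

**Theorem 3 (first welfare theorem).** *Suppose Assumption 3 holds. If the plans $(\bar u_a,\bar x_a,\bar W_a,\bar\theta_a)$ belong to an RTE, then $(\bar u,\bar x,\sum_a\bar\theta_a)$ solves $\mathrm{SO}(\mathcal D_s)$. The planner's optimal value is the sum of the agents' optimal values.*

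**Theorem 4 (second welfare theorem).** *Suppose Assumption 3 holds, and Assumptions 1 and 2 hold for $\mathcal D=\mathcal D_s$. Let $(\bar u,\bar x,\bar\theta)$ solve $\mathrm{SO}(\mathcal D_s)$, and let $(\lambda,\tilde\pi,\tilde\alpha)$ be any KKT multipliers for it. Put $\sigma(0)=1$ and $[\sigma]_{n_+}=\sum_k\lambda^k(n)p^k$ for $n\notin\mathcal L$. Then $\sigma>0$, and with*

$$\gamma^k(n)=\frac{\lambda^k(n)}{\sigma(n)},\qquad\pi(n)=\frac{\tilde\pi(n)}{\sigma(n)},\qquad\alpha_a(n)=\frac{\tilde\alpha_a(n)}{\sigma(n)},\tag{13}$$

*the following hold:*

*(i) $(\bar u,\bar x,\bar\theta,\gamma,\pi,\alpha)$ solves $\mathrm{SE}(\mathcal D_s)$;*

*(ii) with $\mu$ defined by (6), there are $\bar W_a$ and $\bar\theta_a$ such that the prices $(\pi,\alpha,\mu)$ and plans $(\bar u_a,\bar x_a,\bar W_a,\bar\theta_a)$ form an RTE.*

Assumption 1 holds for $\mathcal D_s$ whenever, at each node, at least one agent has a strictly monotone risk measure. The following example, which is not needed for the proofs, shows that it cannot simply be dropped from the second welfare theorem.

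**Example 1.** Take one agent, a root with two leaves $1$ and $2$, and the risk set of all probability vectors. Omit the agent index. Let $\mathcal U=[-1,1]$, $\mathcal X=[0,\infty)$ and $T=1$, with zero inflows, initial storage and terminal values. Let the costs be $C_0(u)=u$, $C_1=1$, $C_2=0$, and let $g_0=g_1=0$, $g_2(u)=-u-1$. One unit must be stored at the root for use at node $2$. The planner's problem is a linear program with optimal value $2$, and Assumptions 2 and 3 hold.

In an RTE, (3) would give net costs $(c(0),c(1),c(2))=(1,1,0)$, and Theorem 3 would give the agent optimal value $2$. For any operations and any $t\in\mathbb R$, the choices $\theta(0)=t$ and $W(m)=c(m)-t$ are feasible for the agent, with objective value

$$c(0)+\langle\mu,c\rangle_0+t\big(1-\mu(1)-\mu(2)\big).$$

Optimality forces $\mu(1)+\mu(2)=1$ and then $1+\mu(1)\ge2$, so $\mu=(1,0)$. But the same hedging rule with $u=x=0$ now has value $1$. Hence no RTE exists.

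## 5. Discussion

The main simplification is that Lemma 2(ii) applies to all feasible plans and all nonnegative prices. Applied to a solution of SE, it supplies the equilibrium trades. Applied to a competing social plan, it proves efficiency by the classical argument that each agent could have chosen its share of that plan. The same construction thus serves both welfare theorems.

| Implication | Proof in FP | Proof here |
|---|---|---|
| RTVI ⇒ SE | A closed chain of inequalities between suprema | Add the residuals |
| SE ⇒ RTVI | Four auxiliary problems at each node, with data depending on solutions at later nodes | Split each residual independently, then read off the trades |
| RTE ⇒ SO | KKT systems for agents and planner, with multiplier conversions in both directions | Compare objective values |
| SO ⇒ RTE | The same systems and conversions in reverse | The planner's KKT conditions and a telescoping sum |

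In particular, the equivalence of $\mathrm{AO}_a$ and $\mathrm{AE}_a$ is never needed. This is why Theorem 3 holds without Assumptions 1 and 2. That theorem concerns optimality as evaluated at the root. It does not assert optimal behavior in subtrees of zero risk-adjusted probability.

Lemma 1 cannot be avoided, since Theorem 2 implies it. Given $y\in\mathcal D_s^\circ$, take a two-stage model with no operating choices, zero terminal values and total leaf costs $y$. A maximizing probability vector gives a solution of SE with $\theta(0)=\max_{\nu\in\mathcal D_s}\nu^\top y\le0$. Theorem 2 and (12) then give $y=\sum_aY_a+W+\theta(0)$ on the leaves. The last two terms are nonpositive and can be absorbed into any one agent's cone.

## Appendix A: Proofs of lemmas

We use Farkas' lemma in the following form (Schrijver 1986, Section 7.3). If the finite linear system $Az\le0$, $Bz=y$ has no solution, then there are $\eta\ge0$ and $\nu$ with $A^\top\eta=B^\top\nu$ and $\nu^\top y>0$.

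**Proof of Lemma 1.** Let $p_a^k$ be the extreme points of $\mathcal D_a$. Suppose that the system

$$(p_a^k)^\top y_a\le0\quad\text{for all }a,k,\qquad\sum_ay_a=y$$

has no solution. Farkas' lemma gives $\eta_a^k\ge0$ and $\nu$ such that $\nu^\top y>0$ and $\nu=\sum_k\eta_a^kp_a^k$ for every $a$. The vector $\nu$ is nonnegative and nonzero, so we may scale $(\nu,\eta)$ to make the entries of $\nu$ sum to one. Then $\sum_k\eta_a^k=1$ for every $a$, so $\nu\in\mathcal D_s$. This contradicts $y\in\mathcal D_s^\circ$. ∎

**Proof of Lemma 2.** (i) Market clearing gives (1), $e=0$ and $\langle\mu,W\rangle_n=0$. Hence (12) reads $Y=W+\sum_aY_a$. For $n\notin\mathcal L$, the cone $\mathcal D_s(n)^\circ$ contains the nonpositive vector $[W]_{n_+}$ and each $[Y_a]_{n_+}\in\mathcal D_a(n)^\circ$. It therefore contains their sum $[Y]_{n_+}$.

(ii) Apply Lemma 1 separately on each of the disjoint sets $n_+$. This writes $Y=\sum_aR_a$ on $\mathcal N\setminus\{0\}$, with $[R_a]_{n_+}\in\mathcal D_a(n)^\circ$. Set $\theta_a(n)=-V_{an}(x_a(n))$ at leaves and $\theta_a(n)=\theta(n)/|\mathcal A|$ elsewhere, so that $\sum_a\theta_a=\theta$. Working back from the leaves, put

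$$W_a(n)=c_a(n)+\langle\mu,W_a\rangle_n+\theta_a(n)-\theta_a(n_-)-R_a(n),\qquad n\ne0.$$

By (10), $Y_a=R_a$ away from the root. The agent plans are therefore feasible, and (12) reduces to

$$W(n)=\langle\mu,W\rangle_n-e(n),\qquad n\ne0.$$

Since $\mu\ge0$ and $e\ge0$, induction from the leaves gives $W\le0$. If (4) holds, then $e=0$ and the same induction gives $W=0$. Finally, (12) at the root gives

$$\sum_aY_a(0)=Y(0)-e(0)+\langle\mu,W\rangle_0\le Y(0).\qquad∎$$

## Appendix B: Proofs of main results

**Proof of Theorem 1.** The price $\mu$ supports each $Y_a$ on $\mathcal D_a$. This gives (i) and feasibility of the agent plans. By Lemma 2(i) and (11), for $n\notin\mathcal L$ we have $[Y]_{n_+}\in\mathcal D_s(n)^\circ$ and

$$\langle\mu,Y\rangle_n=\langle\mu,W\rangle_n+\sum_a\langle\mu,Y_a\rangle_n=0.$$

This equation is (ii), since $[\mu]_{n_+}$ sums to one. It also shows that $\mu$ supports $Y$ on both $\mathcal D_0$ and $\mathcal D_s$. Conditions (4) and (7) are common to RTVI and SE, so (iii) and (iv) follow. ∎

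**Proof of Theorem 2.** By (4) and (6), the prices are nonnegative and the system plan is feasible. Lemma 2(ii) gives feasible agent plans with $W=0$, so (11) holds. For $n\notin\mathcal L$ we have $[\mu]_{n_+}\in\mathcal D_a(n)$, so each $\langle\mu,Y_a\rangle_n$ is nonpositive. These numbers sum to $\langle\mu,Y\rangle_n=0$, and hence all vanish. Thus $\mu$ supports each $Y_a$ on $\mathcal D_a$. Conditions (4) and (7) are inherited from SE. ∎

**Proof of Theorem 3.** Bars denote the residuals of the equilibrium plans and of their merged plan. The latter is feasible by Lemma 2(i). Take any feasible system plan, and split it by Lemma 2(ii) at the equilibrium prices, which are nonnegative by (4) and (11). Each equilibrium plan is optimal for its agent, so

$$\bar Y(0)=\sum_a\bar Y_a(0)\le\sum_aY_a(0)\le Y(0).\qquad∎$$

**Proof of Theorem 4.** The first two terms of (9) add up to $\sum_n\sigma(n)Y(n)$. Stationarity in $\theta(n)$ therefore gives

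$$\sigma(n)=\sum_{m\in n_+}\sigma(m)=\sum_k\lambda^k(n),\qquad n\notin\mathcal L.\tag{14}$$

If $\sigma(n)>0$, some $\lambda^k(n)$ is positive, and Assumption 1 makes $\sigma$ positive on $n_+$. Since $\sigma(0)=1$, we get $\sigma>0$. Feasibility, complementary slackness and (14) now show that the quantities (13) satisfy (4) and (6), with $\mu(m)=\sigma(m)/\sigma(m_-)$.

For any agent plan, consider $\sum_n\sigma(n)Y_a(n)$. The coefficient of $W_a(m)$ is $\sigma(m_-)\mu(m)-\sigma(m)=0$. The coefficient of $\theta_a(n)$ for $n\notin\mathcal L$ is zero by (14). Hence

$$\sum_n\sigma(n)Y_a(n)=\sum_n\sigma(n)c_a(n)-\sum_{n\in\mathcal L}\sigma(n)V_{an}(x_a(n))=:L_a(u_a,x_a).\tag{15}$$

The same cancellation for $\theta$, together with (3), gives

$$\Lambda=\sum_n\sigma(n)\big(Y(n)-e(n)\big)=\sum_aL_a(u_a,x_a).$$

(i) The remaining KKT conditions are thus the first-order conditions for minimizing each $L_a$ subject to $u_a(n)\in\mathcal U_a$ and $x_a(n)\in\mathcal X_a$. By (2) and (15), the gradients of $L_a$ with respect to $u_a(n)$ and $x_a(n)$ are $\sigma(n)$ times the expressions preceding the normal cones in (7). Dividing by $\sigma(n)>0$ gives (7), which proves (i).

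(ii) Each $L_a$ is convex, by Assumption 2 and $\sigma,\pi\ge0$. These first-order conditions therefore show that $(\bar u_a,\bar x_a)$ minimizes it over those sets. By (i) and Theorem 2, the pairs $(\bar u_a,\bar x_a)$ extend to plans solving RTVI. These plans are feasible, clear all markets, and satisfy $\langle\mu,\bar Y_a\rangle_n=0$.

Any feasible plan for $\mathrm{AO}_a$ has $\langle\mu,Y_a\rangle_n\le0$, because $[\mu]_{n_+}\in\mathcal D_a(n)$. Applying (15) to both plans gives

$$Y_a(0)\ \ge\ Y_a(0)+\sum_{n\notin\mathcal L}\sigma(n)\langle\mu,Y_a\rangle_n\ =\ L_a(u_a,x_a)\ \ge\ L_a(\bar u_a,\bar x_a)\ =\ \bar Y_a(0).$$

Each agent's plan therefore solves $\mathrm{AO}_a$, and the prices and plans form an RTE. ∎
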